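\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Efficiency under Priority-Queue Randomization via Treated Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A program that rations a service through a tiered waitlist can be evaluated by randomizing applicants among the tiers. Applicants then compete for slots, so their treatments are dependent. Lee, Sundberg, Welle and Wilder (2026) proved that the scaled variance of the doubly robust estimator nevertheless converges to the iid efficiency bound. Their proof estimates the covariance of every pair of treatments, using a perturbation analysis of the queue, sampling without replacement and the Efron--Stein inequality. We give a short, self-contained proof under the same hypotheses that needs none of these steps. The dependence matters only through the number of people treated in each queue, and the cumulative treated counts are minima of shifted binomial variables. The argument also gives a finite-sample bound, and asymptotic normality with two moments in place of four.
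\end{abstract}

\section{Introduction}\label{sec:intro}

Housing assistance and similar services are often rationed by sorting applicants into priority tiers and serving each tier in order of arrival. \citet{lee2026} proposed to evaluate such programs by drawing each applicant's tier at random, with probabilities that depend on assessed need. To choose these probabilities well, one must know the variance of the resulting estimator. The iid formula does not apply automatically, because a slot given to one applicant is withheld from another.

Their main efficiency result \citep[Theorem~5]{lee2026} says that the iid formula is correct in the limit. The proof first finds the limiting propensity score. It then divides applicants into cells by queue and arrival period, and tracks how a change to one applicant propagates through the cells (their Lemma~3). Next it shows that any two treatments have conditional covariance $O(1/n)$ (their Lemma~4). This step, the longest, combines nested covariance decompositions, sampling without replacement, inverse binomial moments and the Efron--Stein inequality. Finally, the covariances are summed over pairs.

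We make two contributions. The first is a proof of the whole theorem that works with sums throughout and never estimates a pairwise covariance. One inequality for a minimum of binomials gives both the limiting mean and a variance bound for the treated count in each queue. One three-term identity then reduces the estimator's remainder to those counts. The second contribution is to derive the normal limits used for inference from the same two facts. No result of \citet{lee2026} is assumed.

\paragraph{Relevant literature:}
The model, the theorem and the limiting propensity formula are due to \citet{lee2026}, whose proof is the only earlier one we know. We retain their standard splitting of the doubly robust estimator \citep{robins1994} into an oracle term and a remainder. The limiting variance is the bound of \citet{hahn1998}. Our formula for the treated counts is the classical solution of the recursion of \citet{lindley1952}. An equivalent formula appears in the proof of Lemma~2 of \citet{lee2026}, where it serves only to prove a law of large numbers. We observe that it controls the fluctuations as well.

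The other ingredient, conditioning on all labels and assignments and centering within strata, comes from work on covariate-adaptive randomization \citep{bugni2018,bugni2019}. Closest are \citet{rafi2023} and \citet{bannick2023}, who analyze doubly robust estimators in that setting. Their theorems do not cover the present one. They weight by target treatment fractions that must lie in $(0,1)$ in every stratum. Here the weights average over a randomly drawn stratum, and all but at most one of the strata have limiting treatment fraction $0$ or $1$. The coupling in Section~\ref{sec:inference} is in the spirit of \citet{hajek1960}.

\section{Basic setup and allocation rule}\label{sec:setup}

There are $n$ iid units $(A_i,X_i,Q_i,Y_i^0,Y_i^1)$, consisting of an arrival time in $[0,\tau]$, covariates, a queue label in $\{1,\dots,K\}$ and two potential outcomes. The label is drawn from a policy $\theta$:
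\[
\bP(Q=k\mid A,X,Y^0,Y^1)=\theta_k(X).
\]
The law of a unit and the integers $K,\tau$ are fixed as $n\to\infty$.

At each time $t=1,\dots,\tau$, a nonrandom number $b_{t,n}$ of slots is handed out to the untreated units with $A_i\le t$. Smaller labels go first, and among equal labels earlier arrivals go first. As in the proofs of \citet{lee2026}, unused slots expire and the distribution function $F$ of $A$ is continuous.\footnote{Atoms are harmless if ties are broken uniformly at random. Write $A_i=F^{-1}(\xi_i)$ with $\xi_i$ uniform, and serve each queue in order of $\xi_i$. In what follows, condition on $\xi_i$ instead of $A_i$ and read $F(A_i)$ as $\xi_i$.} Let $Z_i$ indicate that unit $i$ is treated by time $\tau$. We observe $Y_i=Y_i^{Z_i}$. The vector of treatments is a function of $A^n\equiv(A_1,\dots,A_n)$ and $Q^n\equiv(Q_1,\dots,Q_n)$, and the rule is symmetric in the units.

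The propensity score is $\pi_n(x)\equiv\bP(Z=1\mid X=x)$. We write $\Pn$ for the average over units, $\|\cdot\|$ for the $L_2$ norm under the law of one unit, and $\sd$ for standard deviation. Identities between conditional expectations hold almost surely.

\section{Why does the iid variance apply?}\label{sec:variance}

We use the three design assumptions of \citet{lee2026}.

\begin{assumption}[Queue shares]\label{a:shares}
The shares $p_k\equiv\E\theta_k(X)$ do not depend on $n$.
\end{assumption}

\begin{assumption}[Proportional budget]\label{a:budget}
For some $\beta\in(0,1)$, we have $n^{-1}\sum_{s\le t}b_{s,n}\to\beta F(t)$ for $t=1,\dots,\tau$.
\end{assumption}

\begin{assumption}[Arrivals unrelated to covariates]\label{a:arrivals}
$A\indep X$.
\end{assumption}

A queue with $p_k=0$ is almost surely empty. We delete such queues, so that $p_{\min}\equiv\min_kp_k>0$. Set $c_0\equiv0$ and
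\[
c_k\equiv p_1+\dots+p_k,\qquad
\alpha_k\equiv\frac{\min\{\beta,c_k\}-\min\{\beta,c_{k-1}\}}{p_k},\qquad
C\equiv2+\frac{\sqrt\tau}{p_{\min}}.
\]

\paragraph{The limiting propensity score:}
We first recover Theorem~4 of \citet{lee2026}, which identifies the propensity score that enters the variance.

\begin{theorem}[Limiting propensity score]\label{thm:propensity}
Under Assumptions \ref{a:shares}--\ref{a:arrivals}, $\bP(Z=1\mid X,Q=k)$ equals a constant $\alpha_{k,n}$, and $\alpha_{k,n}\to\alpha_k$. Hence, uniformly in $x$,
\[
\pi_n(x)=\sum_{k=1}^K\alpha_{k,n}\theta_k(x)\;\longrightarrow\;\pi(x)\equiv\sum_{k=1}^K\alpha_k\theta_k(x).
\]
\end{theorem}

\paragraph{The variance of the estimator:}
Let $\mu_z(x)$ and $v_z(x)$ be the mean and variance of $Y$ given $Z=z$ and $X=x$. With regressions $\widehat\mu_0,\widehat\mu_1$ fitted on an independent sample $\cD$, the doubly robust estimator of $\psi\equiv\E(Y^1-Y^0)$ is
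\[
\widehat\psi\equiv\Pn\left[\widehat\mu_1(X)-\widehat\mu_0(X)+\frac{Z\{Y-\widehat\mu_1(X)\}}{\pi_n(X)}-\frac{(1-Z)\{Y-\widehat\mu_0(X)\}}{1-\pi_n(X)}\right].
\]
The iid efficiency bound at a propensity score $e$ is
\[
V(e)\equiv\E\left\{\frac{v_1(X)}{e(X)}+\frac{v_0(X)}{1-e(X)}\right\}+\var\{\mu_1(X)-\mu_0(X)\}.
\]

\begin{theorem}[Variance of the doubly robust estimator]\label{thm:main}
Let Assumptions \ref{a:shares}--\ref{a:arrivals} hold. Suppose that $A\indep(Y^0,Y^1)\mid X$, that $\E\{(Y^0)^2+(Y^1)^2\}<\infty$, and that $\gamma\le\pi_n(X)\le1-\gamma$ for some $\gamma>0$ and all $n\ge n_0$. Then for $n\ge n_0$,
\begin{equation}\label{eq:finite}
\left|\sqrt{n\var(\widehat\psi\mid\cD)}-\sqrt{V(\pi_n)}\right|\le\frac{C}{\gamma}\big(\|\widehat\mu_0-\mu_0\|+\|\widehat\mu_1-\mu_1\|\big).
\end{equation}
If also $\|\widehat\mu_z-\mu_z\|=o_\bP(1)$ for $z=0,1$, then
\begin{equation}\label{eq:limit}
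n\var(\widehat\psi\mid\cD)\overset{p}{\longrightarrow}V(\pi).
\end{equation}
\end{theorem}

Statement \eqref{eq:limit} is Theorem~5 of \citet{lee2026}, with the evident misprint $(Y^1)^0$ in their moment condition read as $(Y^0)^2$. As in their proof, the convergence is in probability over $\cD$. Along any sequence of fits whose errors tend to zero, it is an ordinary limit.

The idea of the proof is as follows. With the true regressions, the scaled variance is exactly $V(\pi_n)$, by the law of total variance. Estimating the regressions adds an iid sum and a sum $\sum_iZ_ih(X_i)$ with $h$ small. The allocation rule sees $X_i$ only through $Q_i$, so deviations of $h$ from its queue means are uncorrelated noise, whoever is treated. The queue means contribute a linear combination of the $K$ treated counts, and each count fluctuates on a scale of at most $\sqrt n$. Appendices \ref{app:propensity} and \ref{app:main} contain the complete argument.

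\section{What follows for inference?}\label{sec:inference}

The results of this section are by-products and play no part in the proof of Theorem~\ref{thm:main}. Conditional convergence in law is understood in probability over $\cD$.

\paragraph{Exogenous arrivals:}
Each queue treats its earliest arrivals, so its treated count determines who is treated. The experiment is therefore close to an iid one in which queue $k$ treats those who arrive before the $\alpha_k$-quantile of $F$. This gives Theorem~8 of \citet{lee2026} without its fourth-moment condition.

\begin{corollary}[Normal limit for $\widehat\psi$]\label{cor:clt}
Under all the hypotheses of Theorem~\ref{thm:main}, $\sqrt n(\widehat\psi-\psi)\rightsquigarrow\mathcal N(0,V(\pi))$ conditionally on $\cD$.
\end{corollary}

\paragraph{Endogenous arrivals:}
Now drop the condition $A\indep(Y^0,Y^1)\mid X$, and suppose that $Y^z=\psi_Zz+g_0(X)+U$ with $\E(U\mid X)=0$ and $\E U^2<\infty$. Put $\sigma(X)\equiv\E(U^2\mid X)$, $m(X)\equiv\E(Y\mid X)$ and $r_n\equiv\alpha_{Q,n}-\pi_n(X)$. With $\widehat\sigma,\widehat m$ fitted on $\cD$, the instrumental variable estimator of \citet{lee2026} is
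\[
\widehat\psi_Z\equiv\frac{\Pn[f_n\{Y-\widehat m(X)\}]}{\Pn[f_n\{Z-\pi_n(X)\}]},\qquad f_n\equiv\frac{r_n}{\widehat\sigma(X)}.
\]

\begin{corollary}[Normal limit for $\widehat\psi_Z$]\label{cor:iv}
In this model, let Assumptions \ref{a:shares}--\ref{a:arrivals} hold. Suppose that $\sigma>0$, that $\|\widehat\sigma-\sigma\|+\|\widehat m-m\|=o_\bP(1)$, that the $f_n$ are uniformly bounded, and that $J\equiv\E[\{\alpha_Q-\pi(X)\}^2/\sigma(X)]>0$. Then $\sqrt n(\widehat\psi_Z-\psi_Z)\rightsquigarrow\mathcal N(0,1/J)$ conditionally on $\cD$.
\end{corollary}

The variance $1/J$ is the one in Theorem~6 and Corollary~1 of \citet{lee2026}. Boundedness of the instrument is used in their proof, although their statements do not list it. We claim only a limit in law here, because the ratio need not have a finite-sample variance. For example, take $X$ constant, $\tau=1$, $p=(1/2,1/2)$ and $b_{1,n}=\lfloor n/2\rfloor$. The denominator then vanishes whenever all units draw the same label.

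\section{Conclusion}\label{sec:conclusion}

The efficiency theorem for priority-queue randomization needs two facts about the queueing dynamics: the expected treated fractions converge, and the treated counts have variance $O(n)$. Both follow from one formula. Our proof of \eqref{eq:limit} therefore applies to any symmetric allocation rule based on arrival times and labels that has these two properties. Like the original proof, it relies on Assumption~\ref{a:arrivals}. When arrival times carry information about covariates, centering within queues is no longer enough.

\appendix

\section{Proofs}\label{app:proofs}

We condition on $\cD$ throughout, so the fitted functions are nonrandom. Assumption~\ref{a:arrivals} and the way labels are drawn give $A\indep(X,Q)$. We repeatedly use the triangle inequality $\sd(S+S')\le\sd(S)+\sd(S')$, which holds under any dependence.

\subsection{Proof of Theorem \ref{thm:propensity}}\label{app:propensity}

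We begin with the treated counts $T_k\equiv\sum_iZ_i\one(Q_i=k)$.

\begin{lemma}\label{lem:counts}
Under Assumptions \ref{a:shares}--\ref{a:arrivals}, $\sd(T_k)\le\sqrt{\tau n}$ and $\E T_k/n\to p_k\alpha_k$.
\end{lemma}

\begin{proof}
Pool queues $1,\dots,k$. Let $N_t$ and $M_t$ count the pooled units that have arrived and that have been treated by time $t$, with $N_0=M_0=0$. The pool has first claim on every slot, so $M_t=\min\{N_t,\,M_{t-1}+b_{t,n}\}$. Iterating,
\[
T_1+\dots+T_k=M_\tau=\min_{0\le s\le\tau}\Big\{N_s+\sum_{t>s}b_{t,n}\Big\}.
\]
Here $N_s\sim\mathrm{Bin}(n,c_ka_s)$, where $a_0\equiv0$ and $a_s\equiv F(s)$ for $s\ge1$. Let $\bar M$ be the same minimum with each $N_s$ replaced by its mean. Then $|M_\tau-\bar M|\le\max_s|N_s-\E N_s|$, so
\[
\E(M_\tau-\bar M)^2\le\sum_{s=1}^\tau\var(N_s)\le\frac{\tau n}{4}.
\]
By Assumption~\ref{a:budget}, $\bar M/n\to\min_s\{c_ka_s+\beta(1-a_s)\}$. This equals $\min\{\beta,c_k\}$, since the weights $a_s\in[0,1]$ include $a_0=0$ and $a_\tau=1$. Hence $\sd(M_\tau)\le\sqrt{\tau n}/2$ and $\E M_\tau/n\to\min\{\beta,c_k\}$. Subtracting the pooled count for $k-1$ from that for $k$ gives both claims.
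\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:propensity}]
The treatment $Z_1$ is a function of $Q_1$ and of $(A^n,Q_2,\dots,Q_n)$, and the latter vector is independent of $(X_1,Q_1)$. So $\bP(Z_1=1\mid X_1,Q_1=k)$ is a constant $\alpha_{k,n}$, and $\pi_n=\sum_k\alpha_{k,n}\theta_k$. By symmetry $\E T_k=np_k\alpha_{k,n}$, and Lemma~\ref{lem:counts} gives $\alpha_{k,n}\to\alpha_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The next lemma passes from counts to weighted sums.

\begin{lemma}\label{lem:sums}
Under Assumptions \ref{a:shares}--\ref{a:arrivals}, for every square-integrable $h=h(X,Q)$,
\[
\sd\Big(\sum_{i=1}^n\{Z_i-\pi_n(X_i)\}h(X_i,Q_i)\Big)\le C\sqrt n\,\|h\|.
\]
\end{lemma}

\begin{proof}
With $h_i\equiv h(X_i,Q_i)$ and $\bar h_k\equiv\E(h\mid Q=k)$, the sum equals
\[
\sum_{i=1}^nZ_i(h_i-\bar h_{Q_i})\;+\;\sum_{k=1}^K\bar h_kT_k\;-\;\sum_{i=1}^n\pi_n(X_i)h_i.
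\]
Given $(A^n,Q^n)$, the $Z_i$ are constants in $\{0,1\}$ and the variables $h_i-\bar h_{Q_i}$ are independent. These variables have conditional mean zero because $A\indep(X,Q)$. So the first term has variance at most $n\E\var(h\mid Q)\le n\|h\|^2$. By Lemma~\ref{lem:counts}, the second has standard deviation at most $\sqrt{\tau n}\sum_k|\bar h_k|\le\sqrt{\tau n}\,\|h\|/p_{\min}$. The third is an iid sum with variance at most $n\|h\|^2$. Add the three standard deviations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $H\equiv(A^n,Q^n,X^n)$. Given $H$, the $Z_i$ are constants and the pairs $(Y_i^0,Y_i^1)$ are independent. Since $(A,Q)\indep(Y^0,Y^1)\mid X$, each pair has the same law given $H$ as given $X_i$ alone. In particular, $\varepsilon_i^z\equiv Y_i^z-\mu_z(X_i)$ has mean $0$ and variance $v_z(X_i)$ given $H$. Define
\begin{equation}\label{eq:phi}
\phi_i\equiv\mu_1(X_i)-\mu_0(X_i)+\frac{Z_i\varepsilon_i^1}{\pi_n(X_i)}-\frac{(1-Z_i)\varepsilon_i^0}{1-\pi_n(X_i)}.
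\end{equation}
The law of total variance given $H$, followed by $\E(Z\mid X)=\pi_n(X)$, yields
\[
n\var(\Pn\phi)=\var\{\mu_1(X)-\mu_0(X)\}+\E\left[\frac{Zv_1(X)}{\pi_n(X)^2}+\frac{(1-Z)v_0(X)}{\{1-\pi_n(X)\}^2}\right]=V(\pi_n).
\]
Subtracting $\Pn\phi$ from the estimator gives
\begin{equation}\label{eq:remainder}
\widehat\psi-\Pn\phi=-\Pn\big[\{Z-\pi_n(X)\}h(X)\big],\qquad
h\equiv\frac{\widehat\mu_1-\mu_1}{\pi_n}+\frac{\widehat\mu_0-\mu_0}{1-\pi_n}.
\end{equation}
Since $\|h\|\le(\|\widehat\mu_0-\mu_0\|+\|\widehat\mu_1-\mu_1\|)/\gamma$, Lemma~\ref{lem:sums} and the triangle inequality give \eqref{eq:finite}. Finally, $V(\pi_n)\to V(\pi)$ by Theorem~\ref{thm:propensity} and dominated convergence, with dominating function $(v_0+v_1)/\gamma$. This proves \eqref{eq:limit}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:clt}}

\begin{proof}
Let $Z_i^*\equiv\one\{F(A_i)\le\alpha_{Q_i}\}$, and define $\phi_i^*$ by \eqref{eq:phi} with $(Z_i^*,\pi)$ in place of $(Z_i,\pi_n)$. The variable $F(A)$ is uniform and independent of $(X,Q,Y^0,Y^1)$, so $\bP(Z^*=1\mid X,Y^0,Y^1)=\pi(X)$. The $\phi_i^*$ are thus iid with mean $\psi$ and variance $V(\pi)$.

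Within queue $k$, both $\{i:Z_i=1\}$ and $\{i:Z_i^*=1\}$ are initial segments of the arrival order. Their sizes are $T_k$ and $T_k^*\sim\mathrm{Bin}(n,p_k\alpha_k)$. By symmetry and Lemma~\ref{lem:counts},
\[
\bP(Z_1\ne Z_1^*)=\frac1n\sum_{k=1}^K\E|T_k-T_k^*|\to0.
\]
Together with $\pi_n\to\pi$, this shows that $\phi_1-\phi_1^*\to0$ in probability. Also $|\phi_1-\phi_1^*|\le(|\varepsilon_1^0|+|\varepsilon_1^1|)/\gamma$. The differences $\phi_i-\phi_i^*$ are independent and centered given $H$, so dominated convergence gives
\[
n\E(\Pn\phi-\Pn\phi^*)^2=\E(\phi_1-\phi_1^*)^2\to0.
\]
The remainder \eqref{eq:remainder} has mean zero, and its standard deviation is $o_\bP(n^{-1/2})$ by Lemma~\ref{lem:sums}. Hence $\sqrt n(\widehat\psi-\Pn\phi^*)=o_\bP(1)$, and the classical central limit theorem applies to $\Pn\phi^*$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:iv}}

\begin{proof}
By the subsequence criterion for convergence in probability, we may treat the fits as a deterministic sequence whose errors tend to zero. Theorem~\ref{thm:propensity} then gives $f_n\to f\equiv\{\alpha_Q-\pi(X)\}/\sigma(X)$ in probability, so $f$ is bounded too. Since $m=\psi_Z\pi_n+g_0$,
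\[
\widehat\psi_Z-\psi_Z=\frac{\Pn[f_n\{U-(\widehat m-m)(X)\}]}{\Pn[f_n\{Z-\pi_n(X)\}]}
\]
whenever the denominator is nonzero. The denominator has mean $\E(f_nr_n)\to J$, and its standard deviation is $O(n^{-1/2})$ by Lemma~\ref{lem:sums}. It therefore tends to $J$ in probability.

The summands of the numerator are iid. They are centered because $\E(U\mid X,Q)=0$ and $\E(f_n\mid X)=0$. Their $L_2$ distance from $fU$ is at most $\|(f_n-f)U\|+\|f_n(\widehat m-m)\|$, which tends to zero by dominated convergence and the bound on $f_n$. So the numerator equals $\Pn(fU)+o_\bP(n^{-1/2})$. Since $Q\indep U\mid X$, we have $\E(f^2U^2)=\E\{f^2\sigma(X)\}=J$. The central limit theorem and Slutsky's theorem finish the proof.
\end{proof}

\end{document}
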